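\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\IC}{\mathit{IC}}
\newcommand{\IR}{\mathit{IR}}
\newcommand{\SR}{\mathit{SR}}

\title{A Short Proof of the Structure Theorem\\ for Adversarial Contract Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller of private data faces honest buyers with different demands, as well as adversarial buyers who misuse what they purchase. Naghizadeh and Sinha showed that, for finitely many honest types whose benefits have non-strict increasing differences, optimal contracts keep their classical structure. Privacy levels can be taken monotone in the type; the lowest type's participation constraint and the adjacent downward incentive constraints are tight; and, given monotonicity, all other participation and incentive constraints are redundant. We derive these conclusions from one explicit construction. It offers only existing contracts at weakly higher prices, and so it cannot help the adversary.
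\end{abstract}

\section{Introduction}\label{sec:intro}

A firm that sells access to personal data can charge more for more accurate answers, but accurate answers also do more harm in the wrong hands. \citet{ns18} model this tradeoff as a contract design problem. The seller posts a menu with one contract for each type of honest buyer, and an adversary picks from the same menu the contract that is most costly to her. Their main structural result, Theorem~1 of their paper, is that the classical description of optimal menus \citep{mr84} survives the adversary's presence.

Their proof takes the conclusions one at a time. It obtains monotonicity through a case analysis of ties, eliminates three families of constraints by chaining inequalities, and then gives three further arguments by contradiction. The menu is modified five times, and the adversary's response is examined after each modification.

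In this paper, we give each type the least noisy contract held by him or by a lower type, and then raise prices until each type is indifferent between his contract and the one below it. One inequality shows that no payment falls, and one identity shows that the new menu is feasible. The theorem is the equality case of this improvement.

\textbf{Technical contributions:} (1) We prove the structure theorem under non-strict increasing differences from a single lemma, without invoking any outside result. There are no separate arguments for monotonicity, for the participation constraints, or for the upward and non-adjacent incentive constraints. (2) When benefit functions have flat parts, an optimal menu need not be monotone, and the original proof passes to a monotone menu with the same revenue. Our monotonicity statement has the same meaning, and we prove tightness for \emph{every} optimal menu, monotone or not. The running maximum and the payment formula that we use are known tools, which we credit in Section~\ref{sec:related}.

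\section{Model}\label{sec:model}

The model is that of \citet{ns18}.

\textbf{Contracts}: A contract $(p,\epsilon,s)$ consists of a price $p\ge0$, a differential privacy level $\epsilon\in[0,1]$, and a fine $s\ge0$ for misuse of the data. A larger $\epsilon$ means less noise.

\textbf{Buyers}: An \emph{honest buyer} has a type $i\in\{1,\dots,n\}$ and a non-decreasing benefit function $b_i$ on $[0,1]$, with $b_i(0)=0$. He incurs the fine with probability $\gamma$. An \emph{adversarial buyer} always incurs the fine, and gains $C(\epsilon)$ at the seller's expense, where $C$ is non-decreasing. The utilities are
\[
u_i(p,\epsilon,s)=b_i(\epsilon)-p-\gamma s,\qquad
u_A(p,\epsilon,s)=C(\epsilon)-p-s .
\]
The original model also takes $b_i$ concave and $C$ convex; we need neither.

A fraction $\rho$ of the buyers is adversarial, and a fraction $q_i$ of the honest buyers has type $i$. Every honest type is present in the market, that is, $\rho<1$ and $q_i>0$. The original proof uses this implicitly whenever it concludes that a higher price strictly raises revenue.

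\subsection{Seller's full and reduced problems}

A \emph{menu} $x$ assigns a contract $x_i=(p_i,\epsilon_i,s_i)$ to each type $i$. We call $t_i=p_i+\gamma s_i$ the \emph{payment} of type $i$, and call $x$ \emph{monotone} if $\epsilon_1\le\dots\le\epsilon_n$. Opting out is represented by $x_0=(0,0,0)$, so $\epsilon_0=t_0=0$. For $1\le i\le n$ and $0\le j\le n$, the incentive compatibility and steady revenue constraints are
\[
\IC_{i,j}:\quad t_i\le t_j+b_i(\epsilon_i)-b_i(\epsilon_j),
\qquad\qquad
\SR_i:\quad \phi\,p_i\ge(1-\phi)\gamma s_i ,
\]
where $\phi\in[0,1]$ is fixed. These are rearrangements of $u_i(x_i)\ge u_i(x_j)$ and $p_i\ge(1-\phi)t_i$. The individual rationality constraint $\IR_i$ is $\IC_{i,0}$. The seller's revenue is
\[
R(x)=(1-\rho)\sum_{i=1}^n q_it_i-\rho\,r_A(x),
\qquad
r_A(x)=\max\{0,u_A(x_1),\dots,u_A(x_n)\}.
\]
Her problem (P) and its reduced form (P$'$) are
\begin{align*}
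\text{(P)}\quad&\max_x R(x)\quad\text{subject to }\SR_i\text{ and }\IC_{i,j}\text{ for all }i,j;\\
\text{(P$'$)}\quad&\max_x R(x)\quad\text{subject to }\SR_i\text{ and }\IC_{i,i-1}\text{ for all }i,\text{ and }x\text{ monotone}.
\end{align*}
Thus (P$'$) imposes monotonicity and drops every IR and IC constraint other than $\IR_1$ and the adjacent downward ones.

\section{Analysis of Optimal Contracts}\label{sec:analysis}

\begin{definition}[Increasing Differences]
The benefit functions have increasing differences (ID) if
$b_i(\epsilon')-b_i(\epsilon)\le b_j(\epsilon')-b_j(\epsilon)$
whenever $i<j$ and $\epsilon<\epsilon'$. ID is strict if all these inequalities are strict.
\end{definition}

\begin{theorem}[Naghizadeh and Sinha]\label{thm:main}
Assume ID, and let $x$ be any optimal menu of \textup{(P)}.
\begin{enumerate}
\item Monotonicity: some monotone optimal menu has the same payments as $x$. If $b_2,\dots,b_n$ are strictly increasing, as they are under strict ID, then $x$ itself is monotone.
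\item Constraint set reduction: \textup{(P$'$)} has the same value as \textup{(P)}, and its optimal menus are exactly the monotone optimal menus of \textup{(P)}.
\item $\IR_1$ holds with equality at $x$, that is, $t_1=b_1(\epsilon_1)$.
\item Every $\IC_{i+1,i}$ holds with equality at $x$. Hence, for $i>1$,
\[
t_i=b_i(\epsilon_i)-\sum_{j=1}^{i-1}\big(b_{j+1}(\epsilon_j)-b_j(\epsilon_j)\big).
\]
\end{enumerate}
\end{theorem}

Points 1 and 2 spell out the sense in which the original proof establishes monotonicity and redundancy. Section~\ref{sec:examples} shows that both qualifications are necessary: flat benefits allow non-monotone optima, and monotonicity cannot be dropped from (P$'$).

\medskip
\noindent\textbf{The construction}: Given a menu $x$, define for $0\le i\le n$
\[
a_i=\max_{0\le j\le i}\epsilon_j,
\qquad
T_i=\sum_{k=1}^{i}\big(b_k(a_k)-b_k(a_{k-1})\big).
\]
Both sequences start at $0$ and are non-decreasing. Let $m(i)$ be the largest $j\le i$ with $\epsilon_j=a_i$, so that $m(i)\ge1$ for $i\ge1$. Let $y_i$ be the contract $x_{m(i)}$ with the \emph{surcharge} $T_i-t_{m(i)}$ added to its price. Then $y_i$ has level $a_i$ and payment $T_i$.

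\begin{lemma}\label{lem:main}
Assume ID, and let $x$ be feasible for \textup{(P)} or for \textup{(P$'$)}. Then $y$ is feasible for both problems, $r_A(y)\le r_A(x)$, and
\begin{equation}\label{eq:gain}
T_i-t_i\;\ge\;b_i(a_i)-b_i(\epsilon_i)\;\ge\;0\qquad(1\le i\le n).
\end{equation}
\end{lemma}

\begin{proof}
We prove \eqref{eq:gain} by induction, starting from $t_0=T_0$. Let $m=m(i-1)$, so that $t_m\le T_m\le T_{i-1}$. The menu $x$ satisfies $\IC_{i,m}$ in either problem, since in (P$'$) we have $m=i-1$. Hence
\[
t_i\;\le\;T_{i-1}+b_i(\epsilon_i)-b_i(a_{i-1})\;=\;T_i-\big(b_i(a_i)-b_i(\epsilon_i)\big).
\]
As $a_i\ge\epsilon_i$, this gives \eqref{eq:gain}.

It follows that $t_{m(i)}\le T_{m(i)}\le T_i$, so every surcharge is non-negative. Raising a price preserves $\SR$ and lowers $u_A$. Thus $y$ satisfies $\SR$, and $r_A(y)\le r_A(x)$.

Finally, $y$ is monotone, and for $1\le i,k\le n$,
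\[
u_i(y_k)-u_i(y_{k-1})=\big(b_i(a_k)-b_i(a_{k-1})\big)-\big(b_k(a_k)-b_k(a_{k-1})\big).
\]
By ID, this is non-negative for $k\le i$ and non-positive for $k>i$. So the sequence $u_i(y_0),\dots,u_i(y_n)$ has a maximum at $y_i$, which gives every $\IC_{i,j}$, including $j=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $x$ is feasible for either problem, then by Lemma~\ref{lem:main}, $y$ is feasible for both and
\[
R(y)-R(x)\;\ge\;(1-\rho)\sum_{i=1}^n q_i(T_i-t_i)\;\ge\;0 .
\]
The two problems therefore have the same value. Now let $x$ be optimal for either. Then $y$ is optimal for both and the sum vanishes, so \eqref{eq:gain} gives
\begin{equation}\label{eq:equal}
t_i=T_i\quad\text{and}\quad b_i(\epsilon_i)=b_i(a_i)\qquad(1\le i\le n).
\end{equation}

\emph{Point 1.} The menu $y$ is monotone and optimal, and has the payments of $x$. We always have $\epsilon_1=a_1$, and \eqref{eq:equal} gives $\epsilon_i=a_i$ whenever $b_i$ is strictly increasing.

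\emph{Point 2.} If $x$ is monotone, then $m(i)=i$ and the surcharges vanish. So $x=y$, and $x$ is optimal for both problems.

\emph{Points 3 and 4.} By \eqref{eq:equal}, for $0\le i<n$,
\[
t_{i+1}-t_i=b_{i+1}(\epsilon_{i+1})-b_{i+1}(a_i).
\]
Hence $\IC_{i+1,i}$ is tight at any optimal menu with $a_i=\epsilon_i$. This covers $i=0$, which is point 3, and it covers every $i$ when $x$ is monotone.

If instead $a_i>\epsilon_i$, then $b_i$ is constant on $[\epsilon_i,a_i]$ by \eqref{eq:equal}, and by ID so is each of the non-decreasing functions $b_j$ with $j<i$. Replace $\epsilon_j$ by $\min\{\epsilon_j,\epsilon_i\}$ for all $j<i$. Every type keeps his utility from his own contract, and no contract becomes more attractive to any buyer, honest or adversarial. The new menu is therefore feasible and optimal. It has the same contracts $x_i$ and $x_{i+1}$, and now $a_i=\epsilon_i$, so $\IC_{i+1,i}$ is tight in this case too. Summing the tight constraints gives the formula in point 4.
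\end{proof}

Taking $\rho=0$ covers the non-adversarial setting. There, replacing $(p_i,\epsilon_i,s_i)$ by $(t_i,\epsilon_i,0)$ preserves feasibility and revenue, so fines can be set to zero.

\section{Numerical Examples}\label{sec:examples}

The examples are not used in the proof. They hold for all $\gamma$, $\phi$ and $\rho<1$. The menus shown have zero fines.

\textbf{The construction at work}: Let $b_1(\epsilon)=b_2(\epsilon)=C(\epsilon)=\epsilon$, $b_3(\epsilon)=2\epsilon$, and $q=(\frac25,\frac15,\frac25)$. The menu with levels $(\frac12,0,1)$ and prices $(\frac12,0,\frac54)$ is feasible for (P). The construction moves type 2 to type 1's contract and adds a surcharge of $\frac14$ to type 3's. The result has levels $(\frac12,\frac12,1)$ and prices $(\frac12,\frac12,\frac32)$.

\textbf{Monotonicity in the reduced problem}: In the same market, levels $(1,0,1)$ and prices $(1,0,2)$ satisfy every constraint of (P$'$) except monotonicity, and earn $\frac65(1-\rho)$. In (P), individual rationality gives $t_1\le\epsilon_1$ and $t_2\le1$, and $\IC_{3,1}$ gives $t_3\le t_1+2-2\epsilon_1\le2-t_1$. So the value of (P) is at most $1-\rho$, and (P$'$) without monotonicity would overstate it.

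\textbf{A non-monotone optimum}: Let $n=2$, $b_1(\epsilon)=b_2(\epsilon)=\min\{\epsilon,\frac12\}$, and $C(\epsilon)=\epsilon/2$. The menu with levels $(1,\frac12)$ and prices $(\frac12,\frac12)$ is feasible and has $r_A=0$. It is optimal, since no type can be charged more than $\frac12$. Thus non-strict ID alone does not make every optimal menu monotone.

\section{Related Work}\label{sec:related}

The model and Theorem~\ref{thm:main} are due to \citet{ns18}, as is the observation that removing contracts or raising prices cannot help the adversary. They also bound the seller's loss to the adversary and give an approximation algorithm, which we do not revisit. Their proof adapts the standard treatment of screening \citep{mr84,bd05}, which proceeds from monotonicity to local constraints and then to binding constraints; \citet[Appendix~B]{fs25} give a recent instance. The formula for $T_i$, and the check that it implements monotone levels in the last paragraph of the proof of Lemma~\ref{lem:main}, belong to this classical theory.

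Another line of work asks when downward incentive constraints suffice \citep{moore84,celik06,yang21,yang26}, and the running maximum is an established tool there. \citet{yang21} uses the running-maximum indices of an allocation to identify its binding downward constraints. \citet{ks25} bound information rents by the monotone envelope of the allocation. Closest to our inequality \eqref{eq:gain} is \citet[Proposition~1]{yoon26}, who proves such a bound for finitely many types with linear values. His induction, like ours, compares a type with the lower type that holds the largest allocation.

The objectives in these works are expectations over types, whereas ours also contains a maximum over the whole menu, and so depends on which contracts are on offer. What we add is the observation that the envelope menu can be assembled from the original contracts, fines included, by non-negative surcharges. This settles the adversary and the steady revenue constraints together, and lets all four points be read off from the case of equality.

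\section{Conclusion}\label{sec:conclusion}

We proved the structure theorem for adversarial contract design, under non-strict increasing differences, by comparing a menu with its surcharged running maximum. The comparison weakly raises every honest payment and gives the adversary no better option. At an optimum it can raise no payment, and the structure of the optimal contracts follows.

\end{document}
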